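\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\RL}{\underline{R}^*_L(s)}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Random Coding Bound\\[4pt]
for Symmetric Disjunctive List-Decoding Codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad
D'yachkov, Vorobyev, Polyanskii and Shchukin bounded from below the rate of binary
{\em symmetric disjunctive list-decoding} (SLD) codes of strength $s \ge 2$ and list size $L \ge 1$.
They also estimated their bound from below for fixed $L$ and $s \to \infty$, and found its limit
for fixed $s$ and $L \to \infty$. We give a short self-contained proof of these three results.
Their bound is defined through the root of an equation. We rewrite it as the supremum of one
explicit function of two free variables, and each result then follows from an elementary estimate.
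\medskip

\section{Statement of Problem and Results}
\subsection{Notations and Definitions}

Throughout, $s \ge 2$ and $L \ge 1$ are integers, the sign $\eq$ introduces a definition, and
$$
n \eq s + L.
$$
A {\em code of length $N$ and size $t$} is a binary $(N \times t)$-matrix, and its columns are the
{\em codewords}. The {\em weight} of a column is the number of its ones. We write
$h(Q) \eq -Q \log_2 Q - (1-Q) \log_2 [1-Q]$ for the binary entropy.

The {\em symmetric disjunctive sum} of several binary columns shows their common symbol in each
position where they all agree, and the erasure $*$ elsewhere. It {\em symmetrically covers}
the binary columns that match it in all non-erased positions.

\medskip
\textbf{Definition 1.}~\cite{dr81,dvps}.\quad
A code is an {\em SLD $s_L$-code} if no $s$ of its codewords have a symmetric disjunctive sum that
symmetrically covers $L$ of the remaining codewords. If $t_{sld}(N,s,L)$ is the largest size of
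such a code of length $N$, then the {\em rate} of SLD $s_L$-codes is
$$
R^*_L(s) \eq \varlimsup_{N \to \infty} \frac{\log_2 t_{sld}(N,s,L)}{N}.
$$

\subsection{Random Coding Bound on the Rate of SLD $s_L$-Codes}

Our aim is to reprove the main theorem of~\cite{dvps}.

\medskip
\textbf{Theorem 1.}~\cite[Theorem 3]{dvps}.\quad (Random coding bound $\RL$).
{\em Put
$$
p(z) \eq z^s (z - z^s)^L, \qquad q(z) \eq (z - z^s)\bigl(1 - z^s - (1-z)^s\bigr)^L.
$$
{\bf 1.} Let $s \ge 2$ and $L \ge 1$. For every $Q \in (0,1)$, exactly one $z \in (0,1)$ satisfies
\begin{equation}\label{root}
Q\bigl(p(z) + q(z)\bigr) = (1-Q)\bigl(p(1-z) + q(1-z)\bigr).
\end{equation}
With this $z$, set
\begin{equation}\label{B}
B_L(s,Q) \eq Q \log_2 \left[ \frac{p(1-z)}{p(1-z) + q(1-z)} \right]
+ (1-Q) \log_2 \left[ \frac{p(z)}{p(z) + q(z)} \right].
\end{equation}
Then
\begin{equation}\label{bound}
R^*_L(s) \ge \RL \eq \max_{0 < Q \le 1/2} \left( h(Q) + \frac{B_L(s,Q)}{s+L-1} \right).
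\end{equation}
{\bf 2.} If $L \ge 1$ is fixed and $s \to \infty$, then
$$
\RL \ge \frac{L}{s^2 \log_2 e}\,(1 + o(1)).
$$
{\bf 3.} If $s \ge 2$ is fixed, then
$$
\lim_{L \to \infty} \RL = \log_2 \left[ 1 + \frac{(s-1)^{s-1}}{s^s} \right].
$$
As $s \to \infty$, this limit equals $\frac{\log_2 e}{es}(1 + o(1))$.}

\medskip
The proof in~\cite{dvps} uses the constant-weight ensemble~\cite{drr89}. It finds the exact exponent of the
covering probability by the method of types and a Lagrange problem in $2^s$ variables.
Uniqueness of the root of~\eqref{root} needs a separate monotonicity argument. Statements~2 and~3 are
then obtained by asymptotic expansions along the curve~\eqref{root}, and the upper estimate in
Statement~3 is split into four regimes for the maximizing point.

We keep the ensemble and replace these computations by one identity (Lemma~2 below):
$$
\RL = \frac{1}{n-1} \, \sup_{u,v>0} \, \log_2
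\frac{\bigl(1 + u^{s/n} v^{L/n}\bigr)^n}{1 + u^s v^L + \bigl((1+u)^s - 1 - u^s\bigr)(1+v)^L}.
$$
It holds because~\eqref{root} describes the critical point of a strictly convex function of two
variables, which also explains why the root exists and is unique. Since $u$ and $v$ are free,
Statement~2 takes one substitution, and Statement~3 takes one substitution and one convexity estimate.
Neither types nor Stirling's formula are needed.

The general tools are known. Bounding a coefficient of a polynomial through its value at a positive point,
with a unique best point, is the classical saddle-point bound~\cite{fs09}; see~\cite{bm04} for its use in coding theory.
The closest application we know is that of Yang, Gu, Zhang, Hollmann and Kabatiansky~\cite[Section~V]{y26}.
For another class of fingerprinting codes, they compare a constant-weight random matrix with an auxiliary
matrix having independent entries, which is the same device in probabilistic language.
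Gu, Vorobyev and Miao~\cite[Theorems~2 and~3]{gvm23} use the most probable weight of a binomial distribution,
as we do. They reach the constant of Statement~3 by direct counting, in a lower bound for lists
that grow as a power of the code size. For constant list size, their Theorem~4 keeps the
parametric form~\eqref{root}--\eqref{bound}. The $q$-ary version of the problem is studied in~\cite{sh16}.
What we add is the identity above and the derivation of the whole of Theorem~1 from it.

\section{Proof of Theorem 1}

The argument uses two lemmas, which are stated here and proved in the Appendix.

Call a row $(a_1, \dots, a_s, b_1, \dots, b_L) \in \{0,1\}^n$ {\em bad} if every $b_j$ belongs to
$\{a_1, \dots, a_s\}$. Call an ordered $n$-tuple of columns {\em bad} if all rows of the matrix they form are bad.
By Definition~1, a code is an SLD $s_L$-code exactly when no $n$ codewords with distinct indices form a bad tuple.

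A row is bad if it is constant or if its first $s$ symbols are not all equal, and in no other case.
So the sum of the monomials $u^{\sum a_i} v^{\sum b_j}$ over the bad rows is
$$
G = G(u,v) \eq 1 + u^s v^L + \bigl((1+u)^s - 1 - u^s\bigr)(1+v)^L.
$$
For $u, v > 0$ this gives
\begin{equation}\label{sandwich}
1 + u(1+v)^L \le G \le 1 + \bigl((1+u)^s - 1\bigr)(1+v)^L.
\end{equation}
Put
$$
\theta \eq u^{s/n} v^{L/n}, \qquad F = F(u,v) \eq \frac{(1+\theta)^n}{G(u,v)}.
$$
Some rows are not bad, so $F(1,1) > 1$. The complement of a bad row is bad, so
$G(1/u, 1/v) = \theta^{-n} G(u,v)$ and
\begin{equation}\label{sym}
F(1/u, 1/v) = F(u,v).
\end{equation}

\textbf{Lemma 1.}\quad
{\em For every $Q \in (0,1)$, equation~\eqref{root} has exactly one root in $(0,1)$, and}
$$
B_L(s,Q) = h(Q) + \max_{u,v>0} \, \log_2 \frac{\theta^{nQ}}{G(u,v)}.
$$

\textbf{Lemma 2.}\quad
{\em The maximum in~\eqref{bound} is attained, and}
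$$
\RL = \frac{1}{n-1} \, \sup_{u,v>0} \, \log_2 F(u,v).
$$

\textbf{Proof of Statement 1.}\quad
The assertion about the root is part of Lemma~1. Fix $u, v > 0$ with $F > 1$. Given $N$,
let $w$ be the index of a largest term in the binomial expansion of $(1+\theta)^N$, so that
$$
\binom{N}{w} \theta^w \ge \frac{(1+\theta)^N}{N+1}.
$$
Multiplying out $G^N$ row by row gives one monomial for each bad tuple of columns of length $N$.
If all columns of the tuple have weight $w$, its monomial is $u^{sw} v^{Lw} = \theta^{nw}$.
Hence there are at most $G^N \theta^{-nw}$ such tuples. Therefore $n$ independent uniformly random
columns of weight $w$ form a bad tuple with probability at most
$$
G^N \theta^{-nw} \binom{N}{w}^{-n} \le (N+1)^n F^{-N} \eq P.
$$

Let $t \eq \lfloor (2^n P)^{-1/(n-1)} \rfloor$ and draw $2t$ such columns independently.
The expected number of bad tuples with distinct indices is at most $(2t)^n P \le t$.
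Take an outcome with at most $t$ of them and delete one column from each.
An SLD $s_L$-code of size at least $t$ remains. Letting $N \to \infty$, we get
$R^*_L(s) \ge (\log_2 F)/(n-1)$. By Lemma~2, the supremum over $u$ and $v$ gives~\eqref{bound}. $\quad \square$

\medskip
\textbf{Proof of Statement 2.}\quad
Take
$$
u = 2^{1/s} - 1 = \frac{1 + o(1)}{s \log_2 e}, \qquad v = 2u,
$$
so that $(1+u)^s = 2$ and $\theta = 2^{L/n} u$. By~\eqref{sandwich},
$$
F \ge \frac{(1+u)^n}{1 + (1+2u)^L} \left( \frac{1+\theta}{1+u} \right)^n
= \frac{2(1+u)^L}{1 + (1+2u)^L} \left( 1 + \frac{(2^{L/n} - 1)\,u}{1+u} \right)^n.
$$
The first factor on the right is $1 + O(u^2)$, because its numerator and denominator both equal $2 + 2Lu + O(u^2)$.
The binary logarithm of the second factor is $Lu(1 + o(1))$, because $n(2^{L/n} - 1) \to L \ln 2$.
Now Lemma~2 yields
$$
\RL \ge \frac{Lu}{n-1}\,(1 + o(1)) = \frac{L}{s^2 \log_2 e}\,(1 + o(1)). \quad \square
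$$

\textbf{Proof of Statement 3.}\quad
Put
$$
\kappa \eq \max_{v>0} \frac{v}{(1+v)^s} = \frac{(s-1)^{s-1}}{s^s}, \qquad
K \eq \bigl(1 + \kappa^{L/n}\bigr)^n,
$$
the maximum being attained at $v = 1/(s-1)$. We claim that
\begin{equation}\label{twosided}
2^{-s} K \le \sup_{u,v>0} F(u,v) \le 2^s K.
\end{equation}
For a given $v$, let $u_0 \eq (1+v)^{-L} < 1$. If $u \le u_0$, then
$\theta^n \le \bigl(v/(1+v)^s\bigr)^L \le \kappa^L$. Thus
\begin{equation}\label{small}
(1+\theta)^n \le K \quad \text{for } u \le u_0,
\end{equation}
with equality at $v = 1/(s-1)$, $u = u_0$. At that point~\eqref{sandwich} gives
$G \le 1 + ((1+u)^s - 1)/u \le 2^s$, since $u < 1$. This proves the left inequality in~\eqref{twosided}.

For the right inequality, \eqref{sym} allows us to assume $u \le 1$. If $u \le u_0$, then $F \le K$ by~\eqref{small},
since $G \ge 1$. If $u_0 \le u \le 1$, keep $v$ fixed and use~\eqref{sandwich} to write
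$$
F \le f(u) \eq \frac{\bigl(1 + u^{s/n} v^{L/n}\bigr)^n}{u (1+v)^L}.
$$
By the binomial theorem, $f$ is a sum of real powers of $u$ with positive coefficients.
So it is convex in $\ln u$, and $f(u) \le \max\{f(u_0), f(1)\}$. Here $f(u_0) \le K$ by~\eqref{small}.
Also $f(1) \le 2^s$, because concavity of $x^{L/n}$ gives $1 + v^{L/n} \le 2\bigl((1+v)/2\bigr)^{L/n}$.
Hence $F \le \max\{K, 2^s\} \le 2^s K$, and~\eqref{twosided} follows.

By Lemma~2, the estimate~\eqref{twosided} says that for all $s \ge 2$ and $L \ge 1$
$$
\left| \RL - \frac{n}{n-1} \log_2 \bigl[ 1 + \kappa^{L/n} \bigr] \right| \le \frac{s}{n-1}.
$$
For fixed $s$ and $L \to \infty$ we conclude that $\RL \to \log_2 [1 + \kappa]$. Finally, as $s \to \infty$,
$$
\kappa = \frac{1}{s} \left( 1 - \frac{1}{s} \right)^{s-1} = \frac{1 + o(1)}{es},
\qquad \text{so} \qquad
\log_2 [1 + \kappa] = \frac{\log_2 e}{es}\,(1 + o(1)). \quad \square
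$$

\appendix
\section{Proofs of Lemmas 1--2}

\textbf{Proof of Lemma 1.}\quad
Write $G = \sum c_{ij} u^i v^j$, $u = e^{\alpha}$, $v = e^{\beta}$, and consider
$$
\Phi(\alpha, \beta) \eq \frac{G}{\theta^{nQ}} = \sum_{i,j} c_{ij} \, e^{(i - sQ)\alpha + (j - LQ)\beta}.
$$
All $c_{ij}$ are nonnegative, and they are positive at the vertices $(0,0)$, $(s-1,0)$, $(s,L)$, $(1,L)$
of a nondegenerate parallelogram. The point $(sQ, LQ)$ lies on its open diagonal, hence in its interior.
So there is an $\varepsilon > 0$ such that, for every $(\alpha, \beta)$, one of the four corresponding exponents
is at least $\varepsilon \sqrt{\alpha^2 + \beta^2}$. It follows that $\Phi$ tends to infinity at infinity.
It also follows that on every line some term is a nonconstant exponential, so $\Phi$ is strictly convex.
Therefore $\Phi$ has exactly one critical point, and this point is its global minimum.
The critical point equations are
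\begin{equation}\label{crit}
\frac{v}{L}\, G_v = \frac{u}{s}\, G_u = Q G,
\end{equation}
where the subscripts denote partial derivatives.

Substitute $u = (1-z)/z$, $0 < z < 1$, and put $a \eq z - z^s > 0$, $b \eq 1 - z - (1-z)^s > 0$ and
$M \eq z^{-s} (1+v)^L$. Then
$$
G = 1 + \theta^n + (a+b) M, \qquad
\frac{u}{s}\, G_u = \theta^n + b M, \qquad
\frac{v}{L}\, G_v = \theta^n + \frac{v}{1+v}\,(a+b) M.
$$
So the first equality in~\eqref{crit} holds if and only if $v = b/a$. For this $v$, the definitions of $p$ and $q$ give
$$
\theta^n = \frac{p(1-z)}{p(z)}, \qquad a M = \frac{q(z)}{p(z)}, \qquad b M = \frac{q(1-z)}{p(z)}.
$$
The second equality in~\eqref{crit} reads $Q(1 + aM) = (1-Q)(\theta^n + bM)$, and multiplication by $p(z)$
turns it into~\eqref{root}. Thus the roots of~\eqref{root} in $(0,1)$ correspond bijectively to the critical
points of $\Phi$, and there is exactly one root.

At the critical point, $\theta^n + bM = QG$ and $1 + aM = (1-Q)G$. So~\eqref{B} becomes
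$$
B_L(s,Q) = Q \log_2 \frac{\theta^n}{QG} + (1-Q) \log_2 \frac{1}{(1-Q)G} = h(Q) - \log_2 \min \Phi. \quad \square
$$

\textbf{Proof of Lemma 2.}\quad
Let $T(Q)$ be the expression maximized in~\eqref{bound}. By Lemma~1,
$$
(n-1)\, T(Q) = \max_{u,v>0} \Bigl\{ n \bigl( h(Q) + Q \log_2 \theta \bigr) - \log_2 G \Bigr\}.
$$
Concavity of the logarithm gives
$$
h(Q) + Q \log_2 \theta = Q \log_2 \frac{\theta}{Q} + (1-Q) \log_2 \frac{1}{1-Q} \le \log_2 [1 + \theta],
$$
with equality at $Q = \theta/(1+\theta)$. This value lies in $(0, 1/2]$ when $\theta \le 1$, and by~\eqref{sym} the
restriction $\theta \le 1$ does not change $\sup F$. Hence
$$
(n-1) \sup_{0 < Q \le 1/2} T(Q) = \sup_{u,v>0} \log_2 F \ge \log_2 F(1,1) > 0.
$$
By Lemma~1, $B_L(s,Q) - h(Q)$ is a maximum of affine functions of $Q$. It is therefore convex, and $T$ is continuous
on $(0,1)$. Since $B_L(s,Q) < 0$, we also have $T(Q) < h(Q) \to 0$ as $Q \to 0$.
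So the positive supremum of $T$ on $(0, 1/2]$ is attained. $\quad \square$

\end{document}
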